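\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,enumerate,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title[A Mobility Edge for Matrices with Independent Skew-Diagonals]{A Mobility Edge for Gaussian Matrices with Independent, Equicorrelated Skew-Diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gaussian real symmetric $n\times n$ matrices with independent skew-diagonals, where distinct entries of one skew-diagonal have correlation $c_n\to c\in(0,1)$. The limiting spectral distribution is known to have unbounded support. We show that there is a mobility edge in its tails. At $s$ times the asymptotic spectral radius, the local eigenvalue statistics are those of the GOE for $0<s<1/\sqrt2$ and Poisson for $1/\sqrt2<s<1$. With probability tending to one, every eigenvector with $s$ bounded away from zero occupies $n^{\max(1-2s^2,0)+o(1)}$ Fourier modes. The main step is a description of the large eigenvalues of a Gaussian Hankel matrix on short scales.
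\end{abstract}
\maketitle

\section{Introduction}
For Wigner matrices, the semi-circle law comes with a uniform local picture: the eigenvalues repel each other and the eigenvectors are delocalized, up to the edges of the spectrum. Dependence between the entries can change even the global law. Bryc, Dembo and Jiang \cite{BDJ} showed that random Toeplitz and Hankel matrices have limiting distributions with unbounded support. Friesen and L\"owe \cite{FL} interpolated between Wigner and Toeplitz matrices, and Schubert \cite{Sch} between Wigner and Hankel matrices. In her strongly correlated ensemble the skew-diagonals are independent, and distinct entries of one skew-diagonal have correlation $c_n\to c$. She proved that the limit $\nu_c$ is a free convolution of the semi-circle law and the Hankel law. For $0<c<1$ it has a smooth density and unbounded support.

One may ask which of the two components governs the eigenvalues and eigenvectors far out in the tails of $\nu_c$. For the structured component one expects localization. Sen and Vir\'ag \cite{SV} determined the norm of random Toeplitz matrices by showing that it is produced by a few neighboring Fourier modes, and they conjectured localized eigenvectors and Poisson statistics; see \cite{BG} for a different prediction in the bulk. The Wigner component works in the opposite direction.

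Such a competition is known from the Rosenzweig--Porter model, the sum of a diagonal matrix and a small multiple of a GOE matrix. Its fractal eigenvectors were predicted in \cite{KKCA} and established in \cite{vSW,Ben}, and its GOE statistics follow from \cite{LSY}. See \cite{CEH} for recent work on models of this type, and \cite{LS} for partial localization at the edge of deformed Wigner matrices. Results of this kind take the fine structure of the spectrum of the deformation as an input.

In this paper, we answer the question for Gaussian entries and $0<c<1$. The spectral radius is asymptotic to $L_n=K\sqrt{c_n\log n}$, where $K=0.8288\ldots$ is the constant of \cite{SV}. We prove that the behavior changes at $L_n/\sqrt2$, whatever the value of $c$. At energy $sL_n$ the local statistics are those of the GOE if $0<s<1/\sqrt2$, and Poisson if $1/\sqrt2<s<1$. The eigenvectors show the same transition in the Fourier basis: they occupy $n^{1-2s^2+o(1)}$ modes in the first regime and $n^{o(1)}$ modes in the second. About $\sqrt n$ eigenvalues lie beyond the transition.

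The threshold is explained by the usual Rosenzweig--Porter criterion. Our matrix is a multiple of $H+W$, with $H$ a Hankel matrix and $W$ a Wigner matrix. At the energy in question $H$ has level spacing about $n^{s^2-1}$, while $W$ couples two eigenvectors of $H$ with strength $n^{-1/2}$. In turning this into a proof we meet two difficulties.

Firstly, the eigenvalues of $H$ are neither explicit nor independent. Fourier modes interact with a strength inverse to their distance, and the modes that produce eigenvalues of the given size are about $n^{s^2}$ apart. Their interaction $n^{-s^2}$ has the same order as the width of the energy window that $W$ mixes. We therefore have to count the eigenvalues of $H$ on a scale at which this interaction cannot be neglected in norm (Proposition \ref{prop:H}).

Secondly, the density of states at these energies is polynomially smaller than in the bulk, so the universality theorem of \cite{LSY} does not apply to the full matrix. We apply it to a Schur complement.

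The paper is organized as follows. Section \ref{sec:main} contains the model and the results. In Section \ref{sec:prelim} we pass to the Fourier basis and single out the relevant modes. Section \ref{sec:hankel} treats the large eigenvalues of $H$. In Section \ref{sec:proofs} we add $W$ and prove the theorems.

\section{Main Results}\label{sec:main}
Let $X_n$ be the real symmetric matrix with entries $n^{-1/2}a_n(p,q)$, $1\le p\le q\le n$. We assume:
\begin{enumerate}
\item[(G1)] The $a_n(p,q)$ are jointly Gaussian with mean zero and variance one.
\item[(G2)] Two different variables $a_n(p,q)$, $a_n(p',q')$ have covariance $c_n$ if $p+q=p'+q'$, and covariance zero otherwise.
\item[(G3)] We have $c_n\to c>0$ and $1-c_n=n^{-o(1)}$.
\end{enumerate}
Conditions (G1) and (G2) describe the Gaussian case of the ensemble (C2) of \cite{Sch}. Condition (G3) holds whenever $0<c<1$. We denote the eigenvalues of $X_n$ by $\lambda_i$ and set
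$$K=\sup\{\|\psi*\psi\|_2:\ \psi\in L^2[0,1],\ \|\psi\|_2=1\},\qquad L_n=K\sqrt{c_n\log n}.$$
Here $K=0.8288\ldots$ (see \cite{SV}); we only use $2/3\le K^2\le1$. The first theorem fixes the scale.

\begin{theorem}\label{thm:count}
Assume (G1)--(G3). Then $\|X_n\|/L_n\to1$ in probability, and for each $s\in(0,1)$
$$\frac{\log\#\{i:\lambda_i>sL_n\}}{\log n}\to1-s^2\quad\text{in probability}.$$
\end{theorem}

Let $\mathrm{Sine}_1$ be the bulk limit of the eigenvalue process of the GOE, normalized to have intensity one.

\begin{theorem}\label{thm:stat}
Assume (G1)--(G3). Let $E_n$ be deterministic with $E_n/L_n\to s\in(0,1)$, $s\ne1/\sqrt2$. There are deterministic numbers $\Delta_n=n^{s^2-1+o(1)}$ such that $\sum_i\delta_{(\lambda_i-E_n)/\Delta_n}$ converges in distribution, for the vague topology,
\begin{enumerate}[(i)]
\item to $\mathrm{Sine}_1$ if $s<1/\sqrt2$,
\item to the Poisson process of intensity one if $s>1/\sqrt2$.
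\end{enumerate}
\end{theorem}

For $u\in\mathbb C^n$ and $j\in\mathbb Z_{2n}$ we put $\hat u(j)=(2n)^{-1/2}\sum_{p=1}^nu(p)e^{-\pi ijp/n}$, so that $\|\hat u\|=\|u\|$.

\begin{theorem}\label{thm:vec}
Assume (G1)--(G3), fix $s_0,\kappa>0$ and set $\mathfrak d(\lambda)=\max(1-2\lambda^2/L_n^2,0)$. With probability tending to one, every unit eigenvector $u$ of $X_n$ with eigenvalue $|\lambda|\ge s_0L_n$ has the following properties.
\begin{enumerate}[(i)]
\item $\max_j|\hat u(j)|^2\le n^{-\mathfrak d(\lambda)+\kappa}$.
\item There is a set $A\subset\mathbb Z_{2n}$ with $|A|\le n^{\mathfrak d(\lambda)+\kappa}$ and $\sum_{j\in A}|\hat u(j)|^2\ge1-\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the exponent $\mathfrak d(\lambda)$ in (ii) cannot be lowered. As $-X_n$ has the law of $X_n$, we only consider positive energies. We make no claim about energies $o(L_n)$, about the local statistics at $s=1/\sqrt2$, or about non-Gaussian entries.
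\end{remark}

\section{Preliminaries, Notation and the Fourier Basis}\label{sec:prelim}
With independent standard Gaussian variables $\xi_r$ and $\xi'_{pq}=\xi'_{qp}$ we may write
$$c_n^{-1/2}X_n=X=H+W,\qquad H_{pq}=\frac{\xi_{p+q}}{\sqrt n},\qquad W_{pq}=\sqrt{\frac tn}\,\xi'_{pq},\qquad t=\frac{1-c_n}{c_n}.$$
By (G3), $t$ is bounded and $t=n^{-o(1)}$. We work with $X$ and $L=K\sqrt{\log n}$.

We fix $s\in(0,1]$ and choose three small parameters, in this order. The number $\delta>0$ is such that $100\delta$ is smaller than each non-zero number among $s^2$, $|1-2s^2|$, $1-s^2$. Then $\eps>0$ is small in terms of $\delta$, and $\theta>0$ is small in terms of $\eps$. We set
\begin{gather*}
\rho=n^{-s^2},\qquad\gamma=\max(\rho,n^{-1/2}),\qquad a=(s-3\eps)^2,\qquad T=\theta\sqrt{\log n},\\
J=[(s-\eps)L,(s+\eps)L],\qquad J^+=[(s-2\eps)L,(s+2\eps)L].
\end{gather*}
We write $A\lesssim B$ if $A\le n^{C_0\eps}B$ for large $n$, with an absolute constant $C_0$. Thus $\lesssim$ absorbs logarithms, and $A\lesssim n^{-\delta/10}$ implies $A\to0$. Other constants $C$ may depend on all parameters. The abbreviation w.h.p.\ means with probability tending to one. Recall that $\|W\|\le C$ w.h.p.

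\subsection{The Hankel matrix in the Fourier basis}
We use the Hankel version of the circulant embedding of \cite{SV}. Let $Fu=\hat u$, $\Pi=FF^*$, $v_j(p)=(2n)^{-1/2}e^{\pi ijp/n}$ and $d_j=(2n)^{-1/2}\sum_{r=1}^{2n}\xi_re^{-\pi ijr/n}$. Then
$$H=\sqrt2\sum_{j\in\mathbb Z_{2n}}d_jv_jv_j^T=F^*DF,\qquad(Dy)_j=\sqrt2\,d_jy_{-j}.$$
Here $d_{-j}=\overline{d_j}$, and $d_0,\dots,d_n$ are independent. The variables $d_0,d_n$ are standard real Gaussians, and the others have density $\pi^{-1}e^{-|d|^2}$ on $\mathbb C$. In particular, $\|H\|\le\|D\|\le2\sqrt{\log n}$ w.h.p.

Let $|j|$ be the distance from $j$ to $0$ in $\mathbb Z_{2n}$, and $\dist(j,k)=\big||j|-|k|\big|$. Summing a geometric series gives
\begin{equation}\label{eq:Pi}
|\Pi_{jk}|\le(1+|j-k|)^{-1}\le(1+\dist(j,k))^{-1}.
\end{equation}
We call $0,\dots,n$ \emph{sites}. As a matrix index, a set $A$ of sites stands for $A\cup(-A)$. So $F_A$ consists of the corresponding rows of $F$, $D_A$ is the corresponding block of $D$, and $H_A=F_A^*D_AF_A$. We write $d_A=(d_j)_{j\in A}$. For $\alpha\subset\{1,\dots,n-1\}$ we have $H_\alpha=Z_\alpha+Z_\alpha^*$ with $Z_\alpha=\sqrt2\sum_{j\in\alpha}d_jv_jv_j^T$.

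\begin{lemma}[cf.\ Section 1.2 in \cite{SV}]\label{lem:Z}
If $\alpha$ has diameter at most $\log^2n$, then $\|Z_\alpha\|\le(K+o(1))\|d_\alpha\|$, and the second singular value of $Z_\alpha$ is at most $\|d_\alpha\|/\sqrt2$. There is $m_0=m_0(\eps)$ such that, for large $n$ and every interval $\alpha$ of $m_0$ sites, some unit vector $d_\alpha$ gives $\|Z_\alpha\|\ge K-\eps$.
\end{lemma}
\begin{proof}
As $Z_\alpha$ is complex symmetric, its norm is $\max_{\|\phi\|=1}|\phi^TZ_\alpha\phi|$. Fix $j_0\in\alpha$ and associate with $\phi$ the step function $\psi$ that equals $\sqrt n\,\phi(p)e^{\pi ij_0p/n}$ on $((p-1)/n,p/n]$. Then
$$\max_{\|d_\alpha\|=1}\|Z_\alpha\|^2=\max_\phi2\sum_{j\in\alpha}|v_j^T\phi|^4=(1+o(1))\max_\psi\frac12\sum_{k\in\alpha-j_0}\Big|\int_0^1\psi(x)e^{\pi ikx}dx\Big|^4.$$
With $k$ running over $\mathbb Z$, the expression under the last maximum is $\|\psi*\psi\|_2^2$, by Parseval's identity on $[0,2]$. This gives the upper bound. For the lower bound, take a nearly optimal $\psi$, truncate the series, and approximate $\psi$ by step functions. Finally, $Z_\alpha$ is a Hankel matrix whose symbol has norm at most $n^{-1/2}\|d_\alpha\|$, so $\|Z_\alpha\|_{HS}\le\|d_\alpha\|$. This bounds the second singular value.
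\end{proof}

\begin{lemma}\label{lem:Pi}
\begin{enumerate}[(i)]
\item For each $m$, the principal submatrices of $\Pi$ of size at most $m$ are bounded below by a positive constant, uniformly in large $n$.
\item Let $1<p<\infty$, $0\le\beta<1-1/p$ and $\chi(j)=(\lceil\log^2n\rceil+\dist(j,j_0))^\beta$. Then $\Pi$ is bounded for the norm $\|\chi y\|_p$, uniformly in $n$ and $j_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $y$ have at most $m$ non-zero entries, $\zeta_k=e^{\pi ik/n}$ and $u(p)=\sum_ky_k\zeta_k^p$. Then $\langle y,\Pi y\rangle=\frac1{2n}\sum_{p=1}^n|u(p)|^2$. Fix $j$ in the support of $y$. For every other $k$ in the support, $b_k=\lceil n/(4m|j-k|)\rceil$ satisfies $b_k\le n/(2m)$ and $|\zeta_j^{b_k}-\zeta_k^{b_k}|\ge1/(2m)$. Applying all the maps $u\mapsto u(\cdot+b_k)-\zeta_k^{b_k}u$ removes every frequency except $j$. Hence $(2m)^{-m}|y_j|$ is bounded by a sum of at most $2^m$ values $|u(p+b)|$ with fixed shifts $0\le b\le n/2$. Square and average over $p\le n/2$.

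(ii) For $\beta=0$ this is M.~Riesz's theorem on the discrete Hilbert transform. For $\beta>0$ we argue as in \cite{St}. Write $\chi(j)=x^\beta$, $\chi(k)=y^\beta$. By \eqref{eq:Pi}, the $(j,k)$ entry of $\chi\Pi\chi^{-1}-\Pi$ is at most $Cx^{\beta-1}y^{-\beta}$ in modulus if $y\le x$, and at most $C/y$ if $y>x$. Each integer $x$ arises from at most four indices $j$. By Hardy's inequalities both kernels are bounded on $\ell^p$.
\end{proof}

\subsection{Clusters and groups}
As in \cite{SV}, we single out the large coefficients $d_j$. We use randomized thresholds, so that the coefficients retain a Lipschitz density after conditioning.

Given $(d_j)$, we \emph{mark} the sites $1\le j\le n-1$ independently, with probabilities $\min(1,e^{|d_j|^2-T^2})$. Linking marked sites at distance at most $\log n$ splits them into \emph{clusters}. Each cluster $\alpha$ is then independently declared \emph{active} with probability $\min(1,n^{-a}e^{U_\alpha})$, where $U_\alpha=\sum_{j\in\alpha}\max(|d_j|^2,T^2)$. Let $\cS$ and $\cI$ be the unions of the active and of the inactive clusters, and let $\mathcal U$ be the set of unmarked sites. Linking the sites of $\cS$ at distance at most
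$$\ell=\min(n^{a-2\eps},\sqrt n)$$
splits $\cS$ into \emph{groups}. Note that $1/\ell\lesssim\gamma$, and that inactive clusters satisfy $\|d_\alpha\|^2\le a\log n$.

Let $\cF$ be generated by $\cS$, $\cI$ and $(d_j)_{j\notin\cS}$. The matrix $H^\circ=H-H_\cS$ is $\cF$-measurable. Given $\cF$, the vectors $d_\alpha$ of the active clusters are independent, with densities
\begin{equation}\label{eq:q}
q_\alpha=\frac{\min(e^{-U_\alpha},n^{-a})}{\pi^{|\alpha|}p_\alpha},\qquad p_\alpha=\pi^{-|\alpha|}\int_{\mathbb C^\alpha}\min(e^{-U_\alpha},n^{-a}).
\end{equation}
For sets of bounded size we have $p_\alpha\le n^{-a+o(1)}$. We take $m_0\theta^2\le\eps$, so that $p_\alpha\ge n^{-a}$ if $|\alpha|=m_0$. The probability that given disjoint sets $\alpha_i$ are all active clusters is at most $\prod_ip_{\alpha_i}$.

For a suitable constant $m$, the following $\cF$-measurable properties hold w.h.p.
\begin{enumerate}
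\item[(P1)] An interval of length $n^{\theta^2/2}$ contains at most $m$ marked sites, and none if it contains $0$ or $n$. On $\mathcal U$ we have $|d_j|\le T$.
\item[(P2)] An interval of length $n^{a-\eps}$ contains at most $m$ sites of $\cS$. Hence every group has at most $m$ sites, and $|\cS|\lesssim n\rho$.
\item[(P3)] At most $n^{1-2a+\eps}\ell$ groups contain more than one cluster. At least $n^{1-a}/5$ groups are intervals of $m_0$ sites.
\end{enumerate}
Indeed, a site is marked with probability $n^{-\theta^2+o(1)}$, so (P1) follows from a union bound. It leaves $n^{o(1)}$ possible shapes for a cluster at a given position. A second union bound then gives (P2). By Markov's inequality, at most $n^{1-2a+\eps}\ell\le n^{1-a-\eps}$ pairs of active clusters are within distance $\ell$. A given interval of $m_0$ sites is an active cluster with probability $(1-o(1))p_\alpha$, and these events have dependence range $O(\log n)$. Chebyshev's inequality completes the proof of (P3). From now on we assume (P1)--(P3).

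\begin{lemma}\label{lem:block}
Let $A$ be a union of clusters. For arbitrary values of $d_A$, the non-zero eigenvalues of $H_A$ agree with plus and minus the singular values of the $Z_\alpha$, $\alpha\subset A$, up to $o(1)\max_{j\in A}|d_j|$. Moreover, $\Pi_{\cS\cS}\ge C^{-1}$ and $\|H^\circ\|\le(s-\frac52\eps)L$.
\end{lemma}
\begin{proof}
The non-zero eigenvalues of $H_A$ are those of $\Pi_{AA}^{1/2}D_A\Pi_{AA}^{1/2}$. Delete the entries of $\Pi_{AA}$ that connect two different sets among the $\alpha$ and $-\alpha$. By \eqref{eq:Pi} and (P1) the deleted part has absolute row sums $O(1/\log n)$, so $\Pi_{AA}^{1/2}$ changes by $o(1)$ in norm. The product becomes a direct sum of off-diagonal $2\times2$ block matrices, whose corners have the non-zero singular values of the $Z_\alpha$. The bound on $\Pi_{\cS\cS}$ follows in the same way from Lemma \ref{lem:Pi}(i). Finally, $\|H_\cI\|\le(s-3\eps+o(1))L$ by Lemma \ref{lem:Z}, and $\|H_{\mathcal U}\|\le\sqrt2T$.
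\end{proof}

\section{The Large Eigenvalues of the Hankel Matrix}\label{sec:hankel}
\subsection{Reduction to the active sites}
For $\lambda\in J^+$ let $R=R(\lambda)=(\lambda-H^\circ)^{-1}$ and $Q=FRF^*$. By Lemma \ref{lem:block}, $1/(2\lambda)\le R\le C/L$.

\begin{lemma}\label{lem:Q}
For $\lambda\in J^+$ and large $n$ we have $|Q_{jk}|\le n^\eps/(1+\dist(j,k))$.
\end{lemma}
\begin{proof}
We use the norm of Lemma \ref{lem:Pi}(ii) with $j_0=k$, $\beta=1-\eps/2$ and $p=4/\eps$. Constants $C_\eps$ do not depend on $\theta$. For an inactive cluster $\alpha$ put
$$\mathcal T_\alpha=(D_\alpha^{-1}-\Pi_{\alpha\alpha}/\lambda)^{-1}=D_\alpha+D_\alpha F_\alpha(\lambda-H_\alpha)^{-1}F_\alpha^*D_\alpha.$$
The matrix $D_\alpha$ has norm at most $2\|d_\alpha\|\le2\sqrt{\log n}$ both from $\ell^\infty$ to $\ell^2$ and from $\ell^2$ to $\ell^1$. Also $\lambda-H_\alpha\ge\eps L/2$, and $\chi$ varies by a factor at most $2$ on $\alpha\cup(-\alpha)$. Hence $\bigoplus_\alpha\mathcal T_\alpha$ has weighted norm at most $C_\eps L$.

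The matrix $\Pi_{\cI\cI}-\bigoplus_\alpha\Pi_{\alpha\alpha}$ has norm $o(1)$ on unweighted $\ell^p$, by its row sums. By Lemma \ref{lem:Pi}(ii) it has bounded norm for an exponent slightly larger than $\beta$. Interpolating between the two weights, its norm for $\beta$ is $o(1)$. A Neumann series shows that $\mathcal T=(D_\cI^{-1}-\Pi_{\cI\cI}/\lambda)^{-1}$ has norm at most $C_\eps L$. Therefore
$$Q'=F(\lambda-H_\cI)^{-1}F^*=\Pi/\lambda+\Pi\mathcal T\Pi/\lambda^2$$
has norm at most $C_\eps/L$. Now $Q=Q'+Q'D_{\mathcal U}Q$, and $D_{\mathcal U}$ has norm at most $\sqrt2T$ because $\chi$ is even. For $\theta$ small, $Q$ thus has norm at most $C_\eps/L\le1$. Applying $Q$ to the $k$-th basis vector gives $|Q_{jk}|\le\chi(k)/\chi(j)$.
\end{proof}

For a union $A$ of groups let $N_A(\lambda)$ be the number of eigenvalues of $H^\circ+H_A$ above $\lambda$, and let
$$M_A(\lambda)=D_A^{-1}-Q_{AA}(\lambda).$$
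The eigenvalues of $H^\circ+H_g$ above $\min J^+$ are called the \emph{eigenvalues of the group} $g$. Given $\cF$, different groups have independent eigenvalues. Writing $n_-$ for the number of negative eigenvalues, we have three counting principles on $J^+$.
\begin{enumerate}
\item[(CP1)] $N_A(\lambda)=n_-(M_A(\lambda))-|A|\le|A|$. To see this, compute the inertia of $\left(\begin{smallmatrix}\lambda-H^\circ&F_A^*\\F_A&D_A^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements.
\item[(CP2)] $\partial_\lambda M_A=F_AR^2F_A^*\ge(CL^2)^{-1}$, by Lemma \ref{lem:block}. Hence a perturbation of $M_A$ of norm $e$ affects $n_-(M_A(\lambda))$ no more than a shift of $\lambda$ by $\pm CL^2e$. If a group $g$ has no eigenvalue in $[\lambda-w,\lambda+w]\subset J^+$, then $\|M_g(\lambda)^{-1}\|\lesssim1/w$.
\item[(CP3)] If the groups in $A$ have mutual distances at least $\ell'$, then $\|M_A-\bigoplus_{g\subset A}M_g\|\lesssim1/\ell'$. This follows from Lemma \ref{lem:Q} by taking row sums.
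\end{enumerate}
Taking $\ell'=\ell$, we find $\gamma'\lesssim\gamma$ such that, for $\lambda$ within distance $1$ of $J$,
\begin{equation}\label{eq:match}
\sum_gN_g(\lambda+\gamma')\le N_\cS(\lambda)\le\sum_gN_g(\lambda-\gamma').
\end{equation}

\begin{lemma}\label{lem:f}
Given $\cF$, the eigenvalues of a group $g$ have an intensity $f_g\lesssim1$ on $J^+$. The sum $f=\sum_gf_g$ satisfies $n\rho\lesssim f\lesssim n\rho$ and has Lipschitz constant $\lesssim n\rho$. If $s^2>1/2$, then w.h.p.\ the eigenvalues that are not the largest of their group contribute at most $n^{1-\delta}\rho$ to $f$.
\end{lemma}
\begin{proof}
Let $q=\prod_{\alpha\subset g}q_\alpha$ be the density of $d_g$. It is constant and maximal on the unit ball. With \eqref{eq:q} this gives
\begin{equation}\label{eq:qb}
q(d)\le C\min(1,n^Ce^{-\|d\|^2}),\qquad|\nabla q(d)|\le2\|d\|q(d).
\end{equation}
Write $d_g=re$ with $\|e\|=1$, so that $H_g=rH_g(e)$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $B_e=R^{1/2}H_g(e)R^{1/2}$. The $i$-th largest eigenvalue of $H^\circ+H_g$ exceeds $\lambda$ if and only if $r\mu_i>1$. This has conditional probability
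$$\int_{\|e\|=1}\Phi_e(\mu_i)\,de,\qquad\Phi_e(\mu)=\mathbf 1_{\mu>0}\int_{1/\mu}^\infty r^{2|g|-1}q(re)\,dr.$$
We sum over $i$ and differentiate, using $\partial_\lambda B_e=-\frac12(RB_e+B_eR)$. This yields
\begin{equation}\label{eq:fg}
f_g(\lambda)=\int_{\|e\|=1}\tr\big(\Psi_e(B_e)R\big)\,de,
\end{equation}
where $\Psi_e(1/r)=r^{2|g|}q(re)$ for $r>0$, and $\Psi_e=0$ on $(-\infty,0]$. By \eqref{eq:qb}, the supremum and the Lipschitz constant of $\Psi_e$ are at most $(\log n)^C$. The matrix $B_e$ has bounded rank, and Lipschitz functions of symmetric matrices are Lipschitz for the Hilbert--Schmidt norm. So $f_g$ and its Lipschitz constant are $\lesssim1$, and (P2) gives the upper bounds for $f$.

For the lower bound let $g$ be an interval of $m_0$ sites. By Lemmas \ref{lem:Z} and \ref{lem:block}, for all $e$ in a spherical cap of radius $\eps$, the matrix $H_g(e)$ has an eigenvalue at least $K-3\eps$. Its unit eigenvector is $\phi=F_g^*y$ with $\|y\|\le C$. Then $\|F_\cI\phi\|=o(1)$, and so $|\langle\phi,H^\circ\phi\rangle|\le\sqrt2T+o(L)\le\eps L$. The variational principle gives $\mu_1\ge(K-3\eps)/(\lambda+\eps L)$. Since $\|B_e\|\le1$, the number $r=1/\mu_1$ satisfies $r\ge1$ and $e^{-r^2}\gtrsim\rho$. As $U_g\le r^2+m_0T^2$, we get $\Psi_e(\mu_1)\gtrsim1$. All terms in \eqref{eq:fg} are non-negative. Hence $f_g\gtrsim1$, and (P3) gives $f\gtrsim n\rho$.

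Now let $s^2>1/2$. By (P3), groups with several clusters contribute $\lesssim n^{3/2}\rho^2$ to $f$. Let $g$ be a single cluster, and let $r=1/\mu_i>0$ with $i\ge2$. Then $H^\circ+rH_g(e)$ has two eigenvalues that are at least $\lambda$. If $r^2\le2\log n$, Lemmas \ref{lem:Z} and \ref{lem:block} force $r/\sqrt2\ge(s-3\eps)L$. Since $2K^2\ge4/3$, we have $r^2\ge\frac43a\log n$ in any case. So the terms with $i\ge2$ contribute at most $n^{-4a/3+o(1)}/p_g$ to $f_g$. The sum of $1/p_\alpha$ over the active clusters allowed by (P1) has expectation at most $n^{1+o(1)}$. By Markov's inequality the total contribution is w.h.p.\ $\lesssim n\rho^{4/3}$. Both contributions are $o(n^{1-\delta}\rho)$.
\end{proof}

\subsection{Eigenvalues and eigenvectors on short scales}
Let $h_i$ be the eigenvalues of $H$ and $N(I)=\#\{i:h_i\in I\}$. We set $w_H=\rho n^{-\delta}$ if $s^2<1/2$, and $w_H=n^{-2\delta}$ if $s^2>1/2$. In the first case $w_H$ is smaller than the error in \eqref{eq:match}.

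\begin{proposition}\label{prop:H}
The following statements hold w.h.p.
\begin{enumerate}[(i)]
\item $N(I)\lesssim1+n\rho|I|$ for all intervals $I\subset J$ with $|I|\ge\rho$.
\item If $s^2\notin\{1/2,1\}$, then $N(I)=(1+o(1))\int_If$, uniformly over intervals $I\subset J$ with $|I|\ge w_H$.
\item If $x\in J$, $\|u\|\le1$ and $\|(H-x)u\|\le n^{3\delta}\gamma$, then $\hat u$ has norm $o(1)$ outside a set of at most $n^{1+6\delta}\gamma^2$ frequencies.
\end{enumerate}
\end{proposition}
\begin{proof}
We condition on $\cF$. The number $N'(I)$ of group eigenvalues in $I$ is a sum of independent bounded variables with mean $\int_If$. By Bernstein's inequality and a union bound over a fine grid, w.h.p.
\begin{equation}\label{eq:N'}
N'(I)\lesssim1+n\rho|I|,\qquad\text{and}\qquad N'(I)=(1+o(1))\int_If\quad\text{if }n\rho|I|\ge n^\delta,
\end{equation}
for all intervals $I\subset J^+$. Together with \eqref{eq:match} and $n\rho\gamma\le1+n\rho^2$, this proves (i). It also proves (ii) for $s^2>1/2$.

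For (ii) with $s^2<1/2$ we carry out one step of a multiscale analysis in the manner of \cite{FS}. It suffices to treat $I=[x,x+w_H]$, with $x$ in a grid of mesh $n^{-2}$. Call a group \emph{resonant} if it has an eigenvalue within $w=\rho n^{2\delta}$ of $x$. Let $\cR$ be the union of the resonant groups and $\mathcal N=\cS\setminus\cR$.

For $\lambda\in I$, (CP2) and (CP3) show that $M_{\mathcal N}(\lambda)$ is invertible with $\|M_{\mathcal N}^{-1}\|\lesssim1/w$. In particular its inertia is constant on $I$. The block of $M_\cS$ between $\cR$ and $\mathcal N$ has norm $\lesssim\rho$. Hence the Schur complement of $M_{\mathcal N}$ differs from $M_\cR$ by $\lesssim\rho^2/w=w_Hn^{-\delta}$.

Next, discard every resonant group that has another one within distance $\ell'=n^{2\delta}/\rho$, and let $b$ be the number of discarded groups. Deleting their rows and columns changes $n_-$ by $O(b)$. By (CP3), the remaining matrix differs from $\bigoplus M_g$ by $\lesssim w_Hn^{-\delta}$. By (CP1) and (CP2) we conclude that
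$$N'(I^-)-Cb\le N(I)\le N'(I^+)+Cb,$$
where $I^\pm$ arises from $I$ by moving the endpoints outwards or inwards by $w_Hn^{-\delta/2}$.

To bound $b$, assign each group to its leftmost site, and use two partitions of the sites into intervals of length $4\ell'$, shifted by $2\ell'$. Every discarded group shares one of these intervals with another resonant group. An interval contains $\lesssim n^{2\delta}$ groups, which are independently resonant with probability $\lesssim w$. So it contains two resonant groups with probability $\lesssim n^{8\delta}\rho^2$, independently of the other intervals of its partition. Chernoff's bound gives $b\lesssim n^{8\delta}(1+n\rho^3)$, w.h.p.\ for all grid points $x$. This is negligible compared with $\int_If\gtrsim n^{1-\delta}\rho^2$, and (ii) follows from \eqref{eq:N'}.

For (iii) put $y=D_\cS F_\cS u$, so that $\|y\|\le CL$. From $(x-H^\circ)u=H_\cS u+(x-H)u$ we obtain
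$$\|\hat u-Q(x)y\|\le n^{3\delta}\gamma.$$
Restricting to $\cS$ gives $\|M_\cS(x)y\|\le n^{3\delta}\gamma$, and so $\|\bigoplus M_g(x)y\|\lesssim n^{3\delta}\gamma$ by (CP3). Now let $\cR$ be the union of the groups with an eigenvalue within $n^{4\delta}\gamma$ of $x$. By (CP2), the part of $y$ outside $\cR$ has norm $\lesssim n^{-\delta}$. Hence $\|\hat u-Qy_\cR\|=o(1)$. By \eqref{eq:N'}, the set $A=\{j:\dist(j,\cR)\le n^\delta\}$ has size $\lesssim n^{1+5\delta}\gamma^2$. By Lemma \ref{lem:Q}, the block of $Q$ with rows outside $A$ and columns in $\cR$ has row sums $\lesssim n^{-\delta}$ and column sums $\lesssim1$. Its norm is therefore $\lesssim n^{-\delta/2}$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $1/2<s^2<1$, and let $x_*$ be $\cF$-measurable with $|x_*-sL|\le\eps L/2$. Then $\Xi_n=\sum_{h_i\in J}\delta_{f(x_*)(h_i-x_*)}$ converges in distribution to the Poisson process of intensity one, and $\int(1+x^2)^{-1}d\Xi_n$ is tight.
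\end{lemma}
\begin{proof}
Since $\gamma'f(x_*)\lesssim\rho\sqrt n$ tends to zero, \eqref{eq:match} allows us to replace the $h_i$ by the group eigenvalues. By Lemma \ref{lem:f} we have $f=(1+o(1))f(x_*)$ within distance $n^{-\delta}$ of $x_*$, and $f\lesssim f(x_*)$ on $J^+$. So the integral has conditional expectation $\pi+o(1)$. By the same lemma, w.h.p.\ only the largest eigenvalues of the groups appear in a given bounded rescaled window. These points are conditionally independent, each lies in the window with probability $o(1)$, and their total intensity tends to Lebesgue measure. The Poisson limit theorem applies.
\end{proof}

\section{The Proofs of Theorem \ref{thm:count}, Theorem \ref{thm:stat} and Theorem \ref{thm:vec}}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:count}]
By a union bound over the $n^{1+o(1)}$ possible clusters, w.h.p.\ all clusters satisfy $\|d_\alpha\|^2\le(1+\eps)\log n$. Lemmas \ref{lem:Z} and \ref{lem:block} give $\|X\|\le(1+2\eps)L$. Let $s^2\notin\{1/2,1\}$. By (CP1), $H$ has $\lesssim n\rho$ eigenvalues above $(s-\eps)L$. By Proposition \ref{prop:H}(ii), it has $\gtrsim n\rho$ eigenvalues above $(s+\eps/2)L$. As $\|W\|\le C$ and $\eps$ is arbitrary, the count follows, and with it the lower bound on $\|X\|$. The case $s^2=1/2$ follows by monotonicity.
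\end{proof}

\subsection{Adding the Wigner matrix}
For a real symmetric $n\times n$ matrix $V$ let $m_V(z)=\frac1n\tr(V-z)^{-1}$. There is a unique analytic self-map $\omega$ of the upper half-plane with $\omega(z)=z+t\,m_V(\omega(z))$, see \cite{Bia}. Taking imaginary parts and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:omega}
\frac tn\tr|V-\omega|^{-2}\le1,\qquad|\omega-z|\le\sqrt t.
\end{equation}
The next lemma is a version of known local laws. We include a proof because we need it without a lower bound on the density. The method of characteristics is that of \cite{vSW,HL}.

\begin{lemma}[cf.\ Theorems 2.1 and 3.1 in \cite{vSW}]\label{lem:local}
Let $V$ be deterministic, $0<t\le C$ and $\kappa>0$. Let $W$ be symmetric with independent centered Gaussian entries, of variance $t/n$ off the diagonal and $bt/n$ on it, where $0\le b\le2$. Fix at most $n^2$ non-zero real vectors $\phi$. Then w.h.p., uniformly in $V$,
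$$\im\langle\phi,(V+W-z)^{-1}\phi\rangle=(1+o(1))\im\langle\phi,(V-\omega(z))^{-1}\phi\rangle$$
for all these $\phi$ and all $z=\lambda+i\eta$ with $|\lambda|\le n$, $1/n\le\eta\le1$ and $n\eta\im m_V(\omega(z))\ge n^\kappa$.
\end{lemma}
\begin{proof}
Both sides and $\im m_V(\omega(z))$ are positive harmonic functions of $z$. By Harnack's inequality and a union bound, it suffices to treat fixed $z$ and $\phi$ with a failure probability smaller than any power of $1/n$.

Let $(W_v)_{0\le v\le t}$ be the matrix Brownian motion ending at $W$. Put $m_0=m_V(\omega)$, $\beta=\im m_0$, $z_v=\omega-vm_0$ and $\eta_v=\im z_v$, so that $z_t=z$ and $d\eta_v=-\beta\,dv$. For $G=(V+W_v-z_v)^{-1}$ and $m_v=\frac1n\tr G$, It\^o's formula gives
\begin{equation}\label{eq:ito}
dG=-G\,dW_v\,G+(m_v-m_0)G^2dv+\tfrac1nG\big(G+(b-2)\operatorname{diag}G\big)G\,dv.
\end{equation}
Stop when $|m_v-m_0|$ reaches $n^{\kappa/2}/(n\eta_v)$. Until then $\im m_v\le(1+n^{-\kappa/2})\beta$. We take normalized traces and use $\frac1n\tr|G|^2=\im m_v/\eta_v$. The last term contributes at most $C\int_0^v\beta/(n\eta_{v'}^2)\,dv'\le C/(n\eta_v)$. The martingale has quadratic variation at most $C\int_0^v\beta/(n^2\eta_{v'}^3)\,dv'\le C/(n\eta_v)^2$. The exponential martingale inequality, applied on dyadic ranges of $\eta_v$, gives with the required probability
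$$|m_v-m_0|\le\frac{n^{\kappa/4}}{n\eta_v}+(1+n^{-\kappa/2})\int_0^v\frac\beta{\eta_{v'}}|m_{v'}-m_0|\,dv'.$$
Since $\eta_0/\eta\le Cn$, Gronwall's lemma yields $|m_v-m_0|\le Cn^{\kappa/4}\log n/(n\eta_v)$. So the process is not stopped.

Now let $Y_v=\im\langle\phi,G\phi\rangle=\eta_v\|G\phi\|^2$. By \eqref{eq:ito}, the drift and the rate of quadratic variation of $\log Y_v$ are at most $Cn^{\kappa/2}/(n\eta_v^2)$ up to the stopping time. As $\int_0^tdv/(n\eta_v^2)\le1/(n\eta\beta)\le n^{-\kappa}$, we obtain $Y_t/Y_0=1+o(1)$ with the required probability.
\end{proof}

We use this with $V=H$, conditionally on $H$, for the eigenvectors of $H$ and the real and imaginary parts of the $v_j$. Let $P$ be the spectral projection of $H$ for $J$. For $\omega=x+iy$ put
$$\Theta(\omega)=\sum_{h_i\in J}\frac y{|h_i-\omega|^2}.$$
If $u$ is a unit eigenvector of $X$ with eigenvalue $\lambda$, then $\|(H-\lambda)u\|\le\|W\|$. Hence
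\begin{equation}\label{eq:Pu}
\|u-Pu\|=O(1/L)\qquad\text{if }|\lambda-sL|\le\eps L/2.
\end{equation}
Let $E$ be deterministic with $E/L\to s$. Within a bounded distance of $E$ we have $m_{H^\circ}=O(1/L)$ and $m_{H^\circ}'=O(1/L^2)$. So there is a unique $x_*\in[E-1,E+1]$ with $x_*=E+t\,m_{H^\circ}(x_*)$. It is $\cF$-measurable. We put $f_*=f(x_*)$.

\begin{lemma}\label{lem:omega}
W.h.p., the following holds for all $z=\lambda+i\eta$ with $|\lambda-sL|\le\eps L/2$ and $n^{\delta/8}/(n\gamma)\le\eta\le1$. We have
$$\gamma\lesssim\im\omega(z)\lesssim\eta+\gamma,$$
and $z$ satisfies the conditions of Lemma \ref{lem:local} with $\kappa=\delta/10$. If moreover $|z-E|\le1$, then
\begin{equation}\label{eq:shift}
\omega(z)-x_*=(1+o(1))(z-E)+O(n^{\delta/10}\gamma).
\end{equation}
\end{lemma}
\begin{proof}
Write $\omega=x+iy$. By \eqref{eq:omega}, $x$ has distance at least $\eps L/3$ from the complement of $J$. Hence $y=\eta+\frac tn\Theta(\omega)+O(y/L^2)$. If $y\ge\rho$, Proposition \ref{prop:H}(i) and a dyadic decomposition give $\Theta(\omega)\lesssim n\rho+1/y$. This proves the upper bound.

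If $s^2\ge1/2$, then $y\ge\eta\ge\gamma$. If $s^2<1/2$, let $y'=\max(y,w_H)$. By \eqref{eq:omega} and Proposition \ref{prop:H}(ii),
\begin{equation}\label{eq:lower}
1\ge\frac tn\,\frac{N([x-y',x+y'])}{2y'^2}\gtrsim\frac\rho{y'}.
\end{equation}
This excludes $y'=w_H$, so $y\gtrsim\rho=\gamma$. In both cases $\im m_H(\omega)\ge y/(CL^2)\gtrsim\gamma$, which gives the condition of Lemma \ref{lem:local}.

For \eqref{eq:shift} let $x_1=\min J$. The function $h\mapsto(\min(h,x_1)-\omega)^{-1}$ has bounded variation, $H-H^\circ$ has rank at most $2|\cS|$, and at most $|\cS|$ of the $h_i$ exceed $x_1$. By interlacing and Proposition \ref{prop:H}(i),
$$n|m_H(\omega)-m_{H^\circ}(\omega)|\le C|\cS|+\sum_{h_i\in J}|h_i-\omega|^{-1}\lesssim n\rho+1/y\lesssim n\gamma.$$
Now subtract the equations that define $\omega$ and $x_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
Let $u$ be a real unit eigenvector of $X$ with $|\lambda-sL|\le\eps L/2$. Put $\eta=n^\delta/(n\gamma)\le n^\delta\gamma$ and $\omega=\omega(\lambda+i\eta)=x+iy$. By Lemmas \ref{lem:local} and \ref{lem:omega} we have $\gamma\lesssim y\lesssim n^\delta\gamma$ and, for each of our test vectors $\phi$,
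$$\langle\phi,u\rangle^2\le\eta\im\langle\phi,(X-\lambda-i\eta)^{-1}\phi\rangle\le2\eta\im\langle\phi,(H-\omega)^{-1}\phi\rangle.$$
The real and imaginary parts of $v_j$ give $|\hat u(j)|^2\le C\eta/y\lesssim n^\delta/(n\gamma^2)$.

Next take for $\phi$ the eigenvectors $\phi_i$ of $H$, and let $w=n^{3\delta}\gamma$. By Proposition \ref{prop:H}(i),
$$\sum_{h_i\in J,\ |h_i-x|>w}\langle\phi_i,u\rangle^2\lesssim\eta y\Big(\frac{n\rho}w+\frac1{w^2}\Big)\lesssim n^{-\delta}.$$
Together with \eqref{eq:Pu}, this shows that $u$ is within $o(1)$ of its projection onto the spectral subspace of $H$ for $[x-w,x+w]$. Proposition \ref{prop:H}(iii) applies to this projection.

Since $n\gamma^2=n^{\max(1-2s^2,0)}$, both claims hold for $|\lambda/L-s|\le\eps/2$ if $7\delta\le\kappa$. Finitely many such windows cover a neighborhood of $[s_0,1]$, which suffices by Theorem \ref{thm:count}.
\end{proof}

\subsection{The local statistics}
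From now on $s^2\notin\{1/2,1\}$ and $E=E_n/\sqrt{c_n}$. Let $\mu=\sum\|Pu\|^2\delta_\lambda$, the sum running over the eigenpairs of $X$. Summing Lemma \ref{lem:local} over the $\phi_i$ with $h_i\in J$ gives, for $z$ as in Lemma \ref{lem:omega},
\begin{equation}\label{eq:key}
\int\im\frac1{\lambda-z}\,d\mu(\lambda)=(1+o(1))\,\Theta(\omega(z)).
\end{equation}
By \eqref{eq:Pu}, the atoms of $\mu$ near $E$ have weight $1-o(1)$. We use the following consequence of the uniqueness of the Herglotz representation.
\begin{enumerate}
\item[(H)] If the Poisson integrals of positive measures $\mu_n,\mu_n'$ are bounded at $i$ and their ratio tends to $1$ locally uniformly in the upper half-plane, then $\mu_n-\mu'_n\to0$ vaguely.
\end{enumerate}
Set $w=n^{-\delta}$. Let $w_X=n^{\delta/2}/(n\rho)$ if $s^2<1/2$, and $w_X=n^{-3\delta/2}$ otherwise.

\begin{lemma}\label{lem:meso}
W.h.p., every interval $I\subset[E-w,E+w]$ with $|I|\ge w_X$ contains $(1+o(1))f_*|I|$ eigenvalues of $X$. There is a deterministic $\Delta=n^{s^2-1+o(1)}$ with $f_*\Delta\to1$ in probability.
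\end{lemma}
\begin{proof}
Let $|z-E|\le n^{-\delta/2}$ and $\im z\ge n^{-\delta/4}w_X$. Lemma \ref{lem:omega} gives $\im\omega\ge n^{\delta/4}w_H$ and $|\omega-x_*|\le n^{-\delta/3}$. By Proposition \ref{prop:H}(ii) and Lemma \ref{lem:f}, $\Theta(\omega)=(\pi+o(1))f_*$. Given any sequence of admissible intervals, rescale them to $[0,1]$ and compare $\mu/(f_*|I|)$ with Lebesgue measure by \eqref{eq:key} and (H). This proves the first claim.

Fix a Lipschitz function $\varphi$ supported in $[-1,1]$ with $\int\varphi^2=1$, and let $\Lambda=\|\varphi((X-E)/w)\|_{HS}$. W.h.p.\ we have $\Lambda^2=(1+o(1))f_*w\gtrsim n\rho w$. As a function of $(\xi,\xi')$, the variable $\Lambda$ is Lipschitz with constant $C/w$, because $\|H\|_{HS}\le\|\xi\|$. So its variance is at most $C/w^2$, and $\Lambda/\mathbb E\Lambda\to1$ in probability. Put $\Delta=w/(\mathbb E\Lambda)^2$. Then $n\rho\lesssim1/\Delta\lesssim n\rho$, and $\Delta$ does not depend on $\eps$, which is arbitrarily small.
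\end{proof}

We take $\Delta_n=\sqrt{c_n}\,\Delta$. It remains to find the limit of the points $f_*(\lambda-E)$, where $\lambda$ runs over the eigenvalues of $X$.

\begin{proof}[Proof of Theorem \ref{thm:stat}(ii)]
Let $z=E+\zeta/f_*$, with $\zeta$ in a compact subset of the upper half-plane. As $s^2>1/2$, we have $1/f_*\ge n^{\delta-1/2}$. So Lemma \ref{lem:omega} applies and gives $f_*(\omega(z)-x_*)=\zeta+o(1)$. By \eqref{eq:key} and Harnack's inequality, the Poisson integrals at $\zeta$ of the rescaled measure $\mu$ and of $\Xi_n$ have ratio $1+o(1)$. Lemma \ref{lem:poisson} and (H) complete the proof.
\end{proof}

For the other regime we quote the universality of Dyson Brownian motion. A $k\times k$ GOE matrix is normalized to have off-diagonal variance $1/k$.

\begin{proposition}[Theorem 2.2 in \cite{LSY}]\label{prop:LSY}
Fix $\sigma,C>0$. Let $\eta_*\ge k^{\sigma-1}$, $G\le k^{-\sigma}$ and $k^\sigma\eta_*\le t'\le k^{-\sigma}G^2$. Let $V$ be a deterministic real symmetric $k\times k$ matrix with $\|V\|\le k^C$ and
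$$C^{-1}\le\im m_V(x+i\eta)\le C\qquad\text{for }|x|\le G,\ \eta_*\le\eta\le10.$$
Let $\rho_{\rm fc}$ be the density of the free convolution of its spectral measure with the semi-circle law of variance $t'$, and let $\Gamma$ be a GOE matrix. Then the correlation functions of the eigenvalues of $k\rho_{\rm fc}(0)(V+\sqrt{t'}\,\Gamma)$ converge vaguely to those of $\mathrm{Sine}_1$ as $k\to\infty$.
\end{proposition}

As $\mathrm{Sine}_1$ is determined by its correlation functions, this implies convergence in distribution.

\begin{proof}[Proof of Theorem \ref{thm:stat}(i)]
Let $\tau=n^\delta/(n\rho^2)$. Since $s^2<1/2$, we have $\tau\le n^{-99\delta}$. We may write $X=Y+\sqrt\tau\,\Gamma$, where $\Gamma$ is an independent GOE matrix and $Y-H$ has variances $(t-\tau)/n$ off the diagonal and $(t-2\tau)/n$ on it. Replacing $X$ by $Y$ only adds an error $O(\tau)$ to \eqref{eq:shift}. So the count in Lemma \ref{lem:meso} holds for $Y$, with the same $f_*$. We condition on $\cF$ and $Y$.

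\emph{Step 1: a Schur complement.} Let $Y_1$ be the diagonal matrix of the $k=(2+o(1))wf_*$ eigenvalues of $Y$ in $[E-w,E+w]$. In an eigenbasis of $Y$,
$$X=\begin{pmatrix}Y_1+\sqrt\tau\,\Gamma_1&B\\B^T&X_2\end{pmatrix},$$
where $\Gamma_1$, $B$, $X_2$ are independent by orthogonal invariance. W.h.p., $\|B\|\le3\sqrt\tau$ and $X_2$ has no eigenvalue within $3w/4$ of $E$. For $|\lambda-E|\le w/2$, the matrix $\Sigma(\lambda)=B(X_2-\lambda)^{-1}B^T$ therefore satisfies
$$\|\Sigma(\lambda)-\Sigma(E)\|\le C\tau w^{-2}|\lambda-E|=o(|\lambda-E|).$$
In this range, $n_-(X-\lambda)$ and $n_-(Y_1+\sqrt\tau\,\Gamma_1-\Sigma(\lambda)-\lambda)$ differ by a constant. Hence the eigenvalues of $X$ within $O(1/f_*)$ of $E$ agree, up to $o(1/f_*)$, with those of $Y_1-\Sigma(E)+\sqrt\tau\,\Gamma_1$.

\emph{Step 2: the spectrum of $Y_1-\Sigma(E)$.} Write $\Sigma(E)=\sigma_0+\Sigma_0$ with the scalar $\sigma_0=\frac\tau n\tr(X_2-E)^{-1}=o(w)$. By the Hanson--Wright inequality, w.h.p.\ all entries of $\Sigma_0$ are $\lesssim\frac\tau n\|(X_2-E)^{-1}\|_{HS}\lesssim\tau/(w\sqrt n)$. For real $x$ consider the diagonal matrix $A_x=|Y_1-x|+w_X$. The eigenvalue count for $Y$ gives $\tr A_x^{-1}\lesssim n\rho$. Therefore
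$$\|A_x^{-1/2}\Sigma_0A_x^{-1/2}\|_{HS}\lesssim\frac{\tau n\rho}{w\sqrt n}=\frac{n^{2\delta}}{\rho\sqrt n}\le n^{-\delta}.$$
Thus $\pm\Sigma_0\le o(1)A_x$. It follows that, for every $x$, the number of eigenvalues of $Y_1-\Sigma_0$ below $x$ lies between the numbers of eigenvalues of $Y_1$ below $x\mp o(w_X)$.

\emph{Step 3: universality.} Put $V=(Y_1-\Sigma(E)-E)/w$ and $\eta_*=2w_X/w$. By Step 2 we have $\|V\|\le2$. An interval $I$ with $|I|\ge\eta_*$ contains at most $Ck|I|$ eigenvalues of $V$, and it contains $(\frac12+o(1))k|I|$ of them if $I\subset[-\frac12,\frac12]$. This gives the bounds on $\im m_V$ in Proposition \ref{prop:LSY}, with $G=k^{-1/10}$. The matrix $\sqrt\tau\,\Gamma_1/w$ is independent of $V$, and it is $\sqrt{t'}$ times a $k\times k$ GOE matrix, where $t'=\tau k/(nw^2)$. We have
$$n^{1/3}\le k\le n,\qquad k\eta_*=n^{\delta/2+O(\eps)},\qquad kt'=n^{\delta+O(\eps)},$$
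with absolute implied constants. So Proposition \ref{prop:LSY} applies, conditionally on $V$.

Finally, $\pi\rho_{\rm fc}(0)=\im m_V(\omega)$, where $\omega$ is the boundary value at $0$ of the subordination function for $V$ and $t'$. By \eqref{eq:omega}, $|\omega|\le\sqrt{t'}$. The argument of \eqref{eq:lower} gives $\im\omega\ge t'/C$, which is much larger than $\eta_*$. Hence $\rho_{\rm fc}(0)=\frac12+o(1)$, and $k\rho_{\rm fc}(0)/w=(1+o(1))f_*$ is the required scaling.
\end{proof}

We close by comparing the proof with those on which it builds.

\begin{remark}
The moment method of \cite{FL,Sch} identifies $\nu_c$, but it does not see the $o(n)$ eigenvalues studied here. The circulant embedding, the sparse set of large coefficients and the variational problem for $K$ come from \cite{SV}, and Theorem \ref{thm:count} is close to that work. There the small coefficients are discarded, at the cost of an error $\eps\sqrt{\log n}$. We need polynomially small errors, so we keep these coefficients in $H^\circ$ and condition on them. Lemma \ref{lem:Q} shows that the interaction still decays almost like the inverse distance, and Lemma \ref{lem:f} and Proposition \ref{prop:H} rest on it. The passage from a local law to eigenvector bounds follows \cite{vSW}, where the deformation is diagonal and its density is assumed to be bounded below. Here that assumption is replaced by Proposition \ref{prop:H}(ii), and the diagonal structure by Proposition \ref{prop:H}(iii).
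\end{remark}

\begin{thebibliography}{99}
\bibitem{Ben} L.~Benigni. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices. arXiv:1711.07103.
\bibitem{Bia} P.~Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.
\bibitem{BG} E.~Bogomolny and O.~Giraud. Statistical properties of structured random matrices. arXiv:2012.14322.
\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34 (2006), 1--38.
\bibitem{CEH} G.~Cipolloni, L.~Erd\H{o}s and J.~Henheik. On a Rosenzweig-Porter-type model. arXiv:2607.02446.
\bibitem{FL} O.~Friesen and M.~L\"owe. A phase transition for the limiting spectral density of random matrices. arXiv:1205.6640.
\bibitem{FS} J.~Fr\"ohlich and T.~Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. \emph{Comm. Math. Phys.} 88 (1983), 151--184.
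\bibitem{HL} J.~Huang and B.~Landon. Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential. arXiv:1612.06306.
\bibitem{KKCA} V.~E.~Kravtsov, I.~M.~Khaymovich, E.~Cuevas and M.~Amini. A random matrix model with localization and ergodic transitions. \emph{New J. Phys.} 17 (2015), 122002.
\bibitem{LSY} B.~Landon, P.~Sosoe and H.-T.~Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.} 346 (2019); arXiv:1609.09011.
\bibitem{LS} J.~O.~Lee and K.~Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. arXiv:1310.7057.
\bibitem{Sch} K.~Schubert. Spectral density for random matrices with independent skew-diagonals. arXiv:1510.06448.
\bibitem{SV} A.~Sen and B.~Vir\'ag. The top eigenvalue of the random Toeplitz matrix and the sine kernel. \emph{Ann. Probab.} 41 (2013), 4050--4079.
\bibitem{vSW} P.~von Soosten and S.~Warzel. Non-ergodic delocalization in the Rosenzweig-Porter model. arXiv:1709.10313.
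\bibitem{St} E.~M.~Stein. Note on singular integrals. \emph{Proc. Amer. Math. Soc.} 8 (1957), 250--254.
\end{thebibliography}
\end{document}
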